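# On the Approximation of the Relative Entropy of Probabilistic Automata When One Has Bounded Breadth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative entropy of two unambiguous probabilistic automata can be computed in polynomial time, but the problem is PSPACE-hard when the second automaton is arbitrary. We show that, for approximation, it is enough to restrict either one of the two automata. Let $A$ and $B$ have rational weights, total size $N$ and finite relative entropy, and let $L$ bound the expected length of the string generated from any state of $A$. If $A$ or $B$ is unambiguous, a randomized algorithm approximates $D(A\|B)$ within a factor $1\pm\varepsilon$ in time polynomial in $N$, $L$ and $1/\varepsilon$.

More generally, the algorithm runs in time $(NL)^{O(k)}\varepsilon^{-O(1)}$ when one automaton has *breadth* at most $k$, meaning that the accepting paths of a string occupy at most $k$ states at each position. This covers all $k$-ambiguous automata and many exponentially ambiguous ones. When both automata have breadth at most $k$, we compute $m$ bits of $D(A\|B)$ deterministically in time $(NLm)^{O(k)}$.

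Without a bound on the breadth, a finite relative entropy is NP-hard to approximate within a factor $2^{N^{1-\gamma}}$ for any fixed $\gamma>0$, even for acyclic automata. The exponent $O(k)$ is optimal under the randomized Exponential Time Hypothesis.

## 1. Introduction

Comparing two probabilistic automata often means comparing a complicated model with a simple one. A hidden Markov model may be replaced by an $n$-gram model, or a large mixture by a small one. The usual measure of the loss is the relative entropy $D(A\|B)$.

Cortes, Mohri, Rastogi and Riley [2008], extending work of Carrasco [1997], gave polynomial-time algorithms for this quantity when *both* automata are unambiguous. They also proved that the general problem is PSPACE-hard, even when $A$ has a single state, and they proposed approximation as the way forward. Their reduction concerns whether the relative entropy is finite. It leaves open the difficulty of approximating a value that is known to be finite.

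Sampling strings from $A$ estimates a finite relative entropy with an additive error, at a cost that grows with the inverse square of that error. This is inadequate for models that are close. Their relative entropy can be exponentially small, and it can be determined by strings that a sample never contains. We therefore ask for a relative error.

Our main result, Theorem 9, is that a finite relative entropy can be approximated with relative error $\varepsilon$ as soon as *one* of the two automata is unambiguous. That automaton may be either argument, and the other may be arbitrarily ambiguous. The running time is polynomial in the input size $N$, in $1/\varepsilon$, and in a bound $L$ on the expected length generated from any state of $A$. For acyclic automata $L\le N$. For the one-state automaton in the PSPACE-hardness proof, the parameters can be chosen so that $L=1$. Thus the instances of that proof admit a fully polynomial randomized approximation scheme whenever their value is finite.

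Unambiguity can be relaxed considerably. The algorithm depends on the number of states that the accepting paths of a string occupy at one position, which we call the *breadth*. The number of paths themselves is irrelevant. For finite relative entropy and polynomially bounded $L$, we obtain the following classification.

| Automata of bounded breadth | Relative error $\varepsilon$, in time polynomial in $1/\varepsilon$ | $m$ bits, in time polynomial in $m$ |
|---|---|---|
| both | deterministic algorithm | deterministic algorithm |
| one | randomized algorithm | #P-hard |
| neither | NP-hard | #P-hard |

The closest earlier result is the approximation scheme of Bhattacharyya, Cormode, Fu and Meel [2026] for the total variation distance. It requires no bound on ambiguity and applies, in particular, to arbitrary mixtures of product distributions. Our NP-hardness result holds for such mixtures, so their theorem has no direct analogue for the relative entropy unless NP ⊆ BPP. Section 4.5 discusses this and other previous work.

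Section 2 fixes notation and defines the breadth. Section 3 gives elementary estimates for the relative entropy. Section 4 presents the two algorithms, and Section 5 the hardness results. Section 6 treats other divergences.

## 2. Preliminaries

### 2.1. Probabilistic Automata

A weighted automaton $A$ over an alphabet $\Sigma$ consists of an initial row vector $\lambda$, transition matrices $M_a$ for $a\in\Sigma$, and a final column vector $\rho$. All entries are non-negative rationals. For $x=a_1\cdots a_t$, put $M_x=M_{a_1}\cdots M_{a_t}$ and
$$\alpha^A_x=\lambda M_x,\qquad \beta^A_y=M_y\rho,\qquad A(xy)=\alpha^A_x\beta^A_y .$$

We assume that every automaton is trim, that the entries of $\lambda$ sum to one, and that at each state the outgoing weights and the final weight sum to one. It then defines a distribution on $\Sigma^*$. Any non-negative automaton defining a distribution can be put in this form in polynomial time by trimming and weight pushing, which create no new paths.

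Throughout, $N\ge2$ is the length of the binary encoding of the pair $(A,B)$. It bounds $|\Sigma|$ and the total number of states. All weights have a common denominator $d\le2^N$. Consequently,
$$A(x),\,B(x)\in d^{-(|x|+2)}\mathbb Z,\qquad \alpha^A_x(q),\,\alpha^B_x(q)\in d^{-(|x|+1)}\mathbb Z, \tag{1}$$
and all these numbers lie in $[0,1]$.

We denote by $L$ the least positive integer that bounds, for every state of $A$, the expected number of symbols emitted when starting there. It can be computed by solving a linear system. In general it can be exponential in $N$.

We use one standard fact [Berstel and Reutenauer, 1988]. If $f:\Sigma^*\to\mathbb R$ is not identically zero and the matrix $(f(xy))_{x,y}$ has rank at most $r$, then $f(x)\ne0$ for some $x$ with $|x|<r$. Equality of the distributions of two automata can be tested in polynomial time [Tzeng, 1992].

### 2.2. Breadth

**Definition 1.** For an automaton $C$, let $P_x$ be the support of $\alpha^C_x$ and $S_y$ the support of $\beta^C_y$. The *breadth* of $C$ is $\max_{x,y}|P_x\cap S_y|$.

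The set $P_x\cap S_y$ consists of the states that the accepting paths labeled $xy$ occupy after reading $x$. The sets $P_x$ and $S_y$ may each be large. This notion differs from the width of Kuperberg and Majumdar [2019], which concerns building an accepting run on line.

The automata of breadth one are exactly the unambiguous automata. Each of the following has breadth at most $k$:

- a $k$-ambiguous automaton, such as a mixture of $k$ unambiguous automata;
- the intersection of an unambiguous automaton with any $k$-state automaton;
- a model that concatenates independent tokens of length at most $k$, represented on the trie of its vocabulary;
- a $k$-gram model in which backing off to a shorter history is a nondeterministic choice.

In the last two examples, every state reached by $x$ is a suffix of $x$ of length less than $k$. The last three kinds of automata can be exponentially ambiguous.

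Breadth at most $k$ can be tested in time $N^{O(k)}$: trim the $(k+1)$-fold intersection of $C$ with itself and check that no state has $k+1$ distinct components. We always assume $1\le k\le N$.

## 3. Relative Entropy

### 3.1. Definition

Logarithms are natural unless indicated. The relative entropy and the cross-entropy are
$$D(A\|B)=\sum_xA(x)\ln\frac{A(x)}{B(x)},\qquad H(A,B)=-\sum_xA(x)\ln B(x),$$
where terms with $A(x)=0$ vanish. Define
$$\kappa(a,b)=a\ln\frac ab-a+b,\qquad h(a,b)=\frac{(a-b)^2}{a+b},$$
with $\kappa(0,b)=b$ and $h(0,0)=0$. We abbreviate $\kappa(A(x),B(x))$ and $h(A(x),B(x))$ by $\kappa(x)$ and $h(x)$. Since $A$ and $B$ both sum to one,
$$D(A\|B)=\sum_x\kappa(x).$$
The terms of this sum are non-negative. They are comparable to those of the triangular discrimination $\sum_xh(x)$, by estimates of a familiar kind [Topsøe, 2000].

**Lemma 2.** *For $a\ge0$ and $b>0$, we have $h(a,b)/2\le\kappa(a,b)\le(a-b)^2/b$. If the support of $A$ is contained in that of $B$, then for every $x$,*
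$$h(x)/2\le\kappa(x)\le6N(|x|+2)\,h(x).$$

**Proof.** Taylor's formula gives
$$\kappa(a,b)=(a-b)^2\int_0^1\frac{1-u}{(1-u)b+ua}\,du .$$
The denominator lies between $(1-u)b$ and $a+b$, which proves the first statement.

Now let $a=A(x)$ and $b=B(x)$. If $b=0$, then $a=0$ and there is nothing to prove. If $a\le2b$, then $\kappa\le(a-b)^2/b\le3h$. If $a>2b$, then $h\ge a/6$, while $\kappa\le a\ln(a/b)\le aN(|x|+2)$ by (1). □

**Lemma 3.** *If $A$ and $B$ define different distributions, then $h(x)\ge2^{1-4N^2}$ for some $x$. In particular, $D(A\|B)\ge2^{-4N^2}$.*

**Proof.** The matrix $(A(xy)-B(xy))_{x,y}$ has rank at most $N$, so the automata differ on a string $x$ with $|x|<N$. By (1), they differ there by at least $2^{-N(N+1)}$. Hence $h(x)\ge2^{-2N(N+1)-1}\ge2^{1-4N^2}$. □

### 3.2. Truncation

**Lemma 4.** *For every $m\ge1$, one can compute an integer $T=O(L(m+\log(NL)))$ such that*
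$$\sum_{|x|>T}N(|x|+2)A(x)\le2^{-m}. \tag{2}$$
*If the support of $A$ is contained in that of $B$, then the strings longer than $T$ contribute at most $2^{-m}$ to $H(A,B)$, and*
$$\Big|D(A\|B)-\sum_{|x|\le T}\kappa(x)-\sum_{|x|>T}B(x)\Big|\le2^{1-m}. \tag{3}$$

**Proof.** From any state, $A$ emits at least $2L$ symbols with probability at most $1/2$. By the Markov property, it emits at least $2Li$ symbols with probability at most $2^{-i}$. For $T=2Lj$, the left side of (2) is therefore at most
$$N\sum_{i\ge j}2^{-i}\big(2L(i+1)+2\big)\le4NL(j+3)2^{-j}.$$
A suitable $j=O(m+\log(NL))$ gives (2).

Under the support condition, (1) shows that $-\ln A(x)$ and $-\ln B(x)$ lie in $[0,N(|x|+2)]$ whenever $A(x)>0$. This proves the claim about $H(A,B)$. It also gives $|\kappa(x)-B(x)|\le2N(|x|+2)A(x)$, which proves (3). □

In particular, $D(A\|B)$ is finite exactly when the support of $A$ is contained in that of $B$, and the same holds for $H(A,B)$. The last sum in (3) can be computed exactly with $O(T)$ matrix-vector products.

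## 4. Relative Entropy with an Automaton of Bounded Breadth

Let $C\in\{A,B\}$ have breadth at most $k$. The sets $P_x$ and $S_y$ refer to $C$. Both algorithms extend a weighted list of prefixes by one symbol at a time and then shorten the list. Since the suffix is not yet known, the shorter list must be adequate for all suffixes.

### 4.1. Linear Formulation

The difference $A(xy)-B(xy)$ is linear in the forward vectors of $x$. The difficulty lies in the denominator of $h$, whose size depends on which states of $C$ are in use. Bounded breadth makes that information linear as well.

Let $\mathcal V$ be the family of sets of at most $k$ states of $C$, including the empty set. Then $|\mathcal V|\le(N+1)^k$. Define $\chi(x)\in\{0,1\}^{\mathcal V}$ by $\chi(x)_V=\mathbf 1[V\subseteq P_x]$, and put
$$R=N(N+1)^k .$$

**Lemma 5.** *For every $U\in\mathcal V$ and every string $y$, there is a vector $c_{U,y}$ such that, for all $x$,*
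$$\langle\chi(x),c_{U,y}\rangle=\mathbf 1[P_x\cap S_y=U].$$

**Proof.** Let the coordinate $V$ of $c_{U,y}$ be $(-1)^{|V\setminus U|}$ if $U\subseteq V\subseteq S_y$, and zero otherwise. Every subset of $P_x\cap S_y$ belongs to $\mathcal V$. The inner product is therefore the sum of $(-1)^{|V\setminus U|}$ over all $V$ with $U\subseteq V\subseteq P_x\cap S_y$. This sum is one if $P_x\cap S_y=U$ and zero otherwise. □

Fix $T\ge1$. A *weighted prefix* is a pair $z=(x,\omega)$ with $|x|\le T$ and an integer weight $1\le\omega\le(4N)^T$. A *cell* is a pair $(U,s)$ with $U\in\mathcal V$ and $s\in\mathbb Z^U$. We say that $z$ *belongs* to $(U,s)$ if
$$2^{s_q}\le\omega\,\alpha^C_x(q)<2^{s_q+1}\qquad\text{for all }q\in U.$$
For each $U\in\mathcal V$ contained in $P_x$, it belongs to exactly one cell $(U,s)$.

By (1), only exponents between $-N(T+1)$ and $2NT$ occur, and we consider only those cells. Their number is at most
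$$n_{\rm cell}=(N+1)^k(5NT)^k .$$

### 4.2. Dominating Subsets

We use the barycentric spanners of Awerbuch and Kleinberg [2008].

**Lemma 6.** *Given a finite list of vectors in $\mathbb Q^R$, one can select at most $R$ of them in polynomial time so that every vector in the list is a linear combination of the selected ones with coefficients in $[-2,2]$.*

**Proof.** Let $r$ be the rank of the list. Restrict to $r$ coordinates on which its span projects injectively, clear denominators, and choose a basis from the list. If some vector has a coefficient of absolute value greater than two, exchange it with the corresponding basis vector. This more than doubles the absolute value of the determinant. The determinant is a non-zero integer of polynomial bit length, so only polynomially many exchanges occur. □

For a weighted prefix $z=(x,\omega)$, write $h_y(z)=\omega\,h(xy)$. The next lemma is the main step.

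**Lemma 7.** *Given a finite set $Y$ of weighted prefixes, one can compute a subset $W\subseteq Y$ of size at most $K=R\,n_{\rm cell}$ such that, for every $z\in Y$ and every string $y$,*
$$h_y(z)\le32R^2\sum_{z'\in W}h_y(z'). \tag{4}$$
*The running time is polynomial in $|Y|$ and $K$.*

**Proof.** Associate with $z=(x,\omega)$ the vector
$$v(z)=\omega\,(\alpha^A_x,\alpha^B_x)\otimes\chi(x),$$
where $\otimes$ is the tensor product. Its dimension is at most $R$. For each cell, apply Lemma 6 to the vectors of the members of $Y$ that belong to that cell. Let $W$ consist of all the members selected.

Fix $z=(x,\omega)$ and $y$, and put
$$e=\omega\,|A(xy)-B(xy)|,\qquad c=\omega\,C(xy).$$
We may assume $e>0$. Let $U=P_x\cap S_y$, and let $(U,s)$ be the corresponding cell of $z$. By Lemma 5, there is a linear form $\ell$ such that, for every $z'=(x',\omega')$,
$$\ell(v(z'))=\omega'\big(A(x'y)-B(x'y)\big)\,\mathbf 1[P_{x'}\cap S_y=U].$$
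We have $|\ell(v(z))|=e$. By Lemma 6, some $z'$ selected from the cell $(U,s)$ satisfies $|\ell(v(z'))|\ge e/(2R)$. Define $e'$ and $c'$ for this $z'$ in the same way as $e$ and $c$.

Since $\ell(v(z'))\ne0$, we have $P_{x'}\cap S_y=U$. Since $z$ and $z'$ belong to the same cell, it follows that
$$e\le2Re',\qquad c'=\sum_{q\in U}\omega'\alpha^C_{x'}(q)\beta^C_y(q)\le2\sum_{q\in U}\omega\,\alpha^C_x(q)\beta^C_y(q)=2c. \tag{5}$$
This includes the case $U=\emptyset$, where $c=c'=0$.

Let $g(e,c)=e^2/(c+e)$. This function is increasing in $e$ and decreasing in $c$. If $c\in\{a,b\}$ and $e=|a-b|>0$, then $(c+e)/2\le a+b\le2(c+e)$, so $h(a,b)$ is within a factor two of $g(e,c)$. As $h$ is homogeneous of degree one, (5) yields
$$h_y(z)\le2g(e,c)\le2g(2Re',c'/2)\le16R^2g(e',c')\le32R^2h_y(z').\qquad\square$$

### 4.3. Randomized Algorithm

Let $p$ be the power of two with $1/(4|\Sigma|)<p\le1/(2|\Sigma|)$, and let $J$ be a positive integer. At each length, the algorithm protects $J$ disjoint dominating subsets and thins the remaining prefixes at random.

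```
1  Z[0] ← {(empty string, 1)}
2  for t ← 1 to T
3      Y ← {(xa, ω) : (x, ω) ∈ Z[t−1], a ∈ Σ};   Z[t] ← ∅
4      for j ← 1 to J
5          W[j] ← the subset of Y given by Lemma 7
6          move W[j] from Y to Z[t]
7      for each (x, ω) remaining in Y, independently
8          with probability p, add (x, ω/p) to Z[t]
9  return Z[0], …, Z[T]
```

All weights are integers between $1$ and $(4N)^T$, as Lemma 7 requires.

**Proposition 8.** *Let $0<\varepsilon<1$. Suppose that a function $F$ satisfies $c_0h(x)\le F(x)\le\Gamma c_0h(x)$ for all $|x|\le T$, where $c_0>0$ and $\Gamma\ge1$. Take $J=\lceil3200R^2\Gamma T/(p\varepsilon^2)\rceil$. With probability at least $3/4$, both of the following hold:*

*(i) the sum $\widehat F=\sum_{t=0}^T\sum_{(x,\omega)\in Z_t}\omega F(x)$ is within a factor $1\pm\varepsilon/2$ of $\sum_{|x|\le T}F(x)$;*

*(ii) $\sum_t|Z_t|\le20(T+1)JK$.*

**Proof.** For a weighted prefix $z=(x,\omega)$, let
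$$F^+(z)=\omega\sum_{|y|\le T-|x|}F(xy).$$
This quantity is used only in the analysis. Define
$$X_t=\sum_{i<t}\ \sum_{(x,\omega)\in Z_i}\omega F(x)+\sum_{z\in Z_t}F^+(z). \tag{6}$$
Then $X_0=\sum_{|x|\le T}F(x)$ and $X_T=\widehat F$. Let $Y_t$ be the set formed in line 3. Splitting each non-empty suffix according to its first symbol gives
$$X_{t-1}=\sum_{i<t}\ \sum_{(x,\omega)\in Z_i}\omega F(x)+\sum_{z\in Y_t}F^+(z). \tag{7}$$
Lines 4–8 preserve the expected weight of each member of $Y_t$. Hence $(X_t)$ is a martingale.

Condition on the rounds before $t$, and consider a prefix $z$ that reaches line 7. It was in $Y$ when each $W_j$ was chosen. All members of $Y_t$ have the same length, so we may sum (4) over $|y|\le T-t$. The comparison between $F$ and $h$ then gives
$$F^+(z)\le32R^2\Gamma\sum_{z'\in W_j}F^+(z')\qquad(1\le j\le J).$$
The sets $W_j$ are disjoint and all terms of (7) are non-negative. Averaging over $j$, we obtain
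$$F^+(z)\le32R^2\Gamma X_{t-1}/J .$$
The choices in line 8 are independent. The conditional variance of $X_t$ is therefore at most
$$\frac1p\sum_{z\text{ in line 7}}F^+(z)^2\le\frac{32R^2\Gamma}{pJ}X_{t-1}^2\le\frac{\varepsilon^2}{100T}X_{t-1}^2 .$$
It follows that $\mathbb E X_T^2\le e^{\varepsilon^2/100}X_0^2$, so $\operatorname{Var}X_T\le\varepsilon^2X_0^2/50$. By Chebyshev's inequality, (i) fails with probability at most $0.08$.

For the size, $\mathbb E|Z_t|\le JK+p|\Sigma|\,\mathbb E|Z_{t-1}|$. Since $p|\Sigma|\le1/2$, induction gives $\mathbb E|Z_t|\le2JK$. By Markov's inequality, (ii) fails with probability at most $0.1$. □

**Theorem 9.** *Let $A$ and $B$ be probabilistic automata with rational weights and $D(A\|B)<\infty$. Suppose that at least one of them has breadth at most $k$. Given $\varepsilon,\delta\in(0,1/2)$, a randomized algorithm returns a number $\widehat D$ such that*
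$$\Pr\big[(1-\varepsilon)D(A\|B)\le\widehat D\le(1+\varepsilon)D(A\|B)\big]\ge1-\delta,$$
*using $(NL)^{O(k)}\varepsilon^{-O(1)}\log(1/\delta)$ bit operations. Here $L$ bounds the expected length generated from any state of $A$.*

**Proof.** If the two distributions are equal, return zero. Otherwise apply Lemma 4 with $m=4N^2+\lceil\log_2(8/\varepsilon)\rceil$. By Lemma 3, the error in (3) is at most $\varepsilon D(A\|B)/4$.

By Lemma 2, Proposition 8 applies to $F=\kappa$ with $c_0=1/2$ and $\Gamma=12N(T+2)$. Run the algorithm, stopping with output zero if the bound in (ii) is exceeded. Evaluate each term of $\widehat F$ with relative error $\varepsilon/10$. This takes polynomial time, because $A(x)$ and $B(x)$ are known exactly and a non-zero $\kappa(x)$ is at least $2^{-O(NT)}$. Finally, add $\sum_{|x|>T}B(x)$.

With probability at least $3/4$, the total error is at most
$$\Big(\frac\varepsilon4+\frac\varepsilon2+\frac\varepsilon{10}\Big(1+\frac\varepsilon2\Big)\Big)D(A\|B)\le\varepsilon D(A\|B).$$
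The median of $O(\log(1/\delta))$ independent runs has the required success probability.

One run takes time polynomial in $J$ and $K$, which is $(NT)^{O(k)}\varepsilon^{-O(1)}$. We have $T=O(L(N^2+\log(L/\varepsilon)))$. The inequality $(\ln(1/\varepsilon))^k\le k!/\varepsilon\le N^k/\varepsilon$ gives the stated bound. □

### 4.4. Deterministic Algorithm

In this subsection the automaton of bounded breadth is $C=B$. Finiteness can then be tested and need not be assumed. The test extends the polynomial-time containment test of Stearns and Hunt [1985] from bounded ambiguity to bounded breadth.

**Lemma 10.** *If $B$ has breadth at most $k$, the finiteness of $D(A\|B)$ can be decided in time $N^{O(k)}$.*

**Proof.** We must decide whether $f(x)=A(x)\mathbf 1[B(x)=0]$ vanishes identically. By Lemma 5 with $U=\emptyset$, for each $y$ the value $f(xy)$ is linear in $u(x)=\alpha^A_x\otimes\chi(x)$. Thus $(f(xy))_{x,y}$ has rank at most $R$, and it suffices to examine lengths below $R$.

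Let $E_0$ contain the empty string. Choose $E_{t+1}\subseteq E_t\Sigma$ so that its vectors $u(x)$ form a basis of the span of $u(E_t\Sigma)$. A linear relation among functions $y\mapsto f(xy)$ remains valid when the same symbol is appended to every prefix in it. By induction, the functions with $x\in E_t$ span all those with $|x|=t$. It therefore suffices to evaluate $f$ on $E_0,\dots,E_{R-1}$, each of which has at most $R$ elements. □

**Theorem 11.** *Let $A$ be arbitrary and let $B$ have breadth at most $k$. In deterministic time $(NLm)^{O(k)}$, one can decide whether $H(A,B)$ is finite and, if so, compute it within $2^{-m}$. If $A$ also has breadth at most $k$, the same holds for $D(A\|B)$, with either absolute or relative error $2^{-m}$.*

**Proof.** Use Lemma 10 to test finiteness. Use Lemma 4 to choose $T$ so that longer strings contribute at most $2^{-m-2}$. Put $F(x)=-A(x)\ln B(x)$, and let $\Delta$ be an integer to be chosen below.

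*Features.* For $|x|\le T$, let $\Phi(x)$ list the constant $1$ and all the numbers
$$\alpha^A_x(r)\;\chi(x)_V\;\mathbf 1[(x,1)\text{ belongs to }(U,s)]\prod_{q\in U}\alpha^B_x(q)^{\mu_q}.$$
Here $r$ ranges over the states of $A$, $V$ over $\mathcal V$, $(U,s)$ over the cells, and $\mu$ over $\{0,\dots,\Delta\}^U$. The dimension of $\Phi$ is $(NT\Delta)^{O(k)}$.

We claim that for every $y$ there is a linear form $\ell_y$ with
$$|F(xy)-\ell_y(\Phi(x))|\le2^{-\Delta}\qquad\text{for all }|x|\le T. \tag{8}$$
For a cell $(U,s)$ with $\emptyset\ne U\subseteq S_y$, put $b=\sum_{q\in U}2^{s_q+1}\beta^B_y(q)$. If $P_x\cap S_y=U$ and $(x,1)$ belongs to this cell, then $b/2\le B(xy)<b$. Hence $-\ln B(xy)$ is within $2^{-\Delta}$ of
$$-\ln b+\sum_{i=1}^{\Delta}\frac1i\Big(1-\frac1b\sum_{q\in U}\alpha^B_x(q)\beta^B_y(q)\Big)^i .$$
Multiply this polynomial by $A(xy)$, by the indicator of the cell, and by $\mathbf 1[P_x\cap S_y=U]$. By Lemma 5, the product is linear in $\Phi(x)$. Let $\ell_y$ be the sum of these products over the cells considered.

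If $B(xy)>0$, the two indicators are both one for exactly one cell. If $B(xy)=0$, this happens for no cell, and $F(xy)=0$ by finiteness. Since $A(xy)\le1$, this proves (8).

*Algorithm.* Start from the empty string with weight one, and form $Y_t$ from $Z_{t-1}$ as in line 3 above. Weights are now arbitrary non-negative rationals. Consider all non-negative weightings of the strings in $Y_t$ that give the same value of $\sum\omega\,\Phi(x)$ as the current weighting. They form a non-empty polytope. Find a vertex by linear programming, and let $Z_t$ be its support with the corresponding weights. The size of $Z_t$ is at most the dimension of $\Phi$. Because $\Phi$ contains the constant $1$, the total weight of $Z_t$ is $|\Sigma|^t$.

*Error.* Define $X_t$ by (6). Identity (7) still holds. Applying (8) to both $Y_t$ and $Z_t$ gives
$$|X_t-X_{t-1}|\le\sum_{|y|\le T-t}2|\Sigma|^t2^{-\Delta}\le2(T+1)|\Sigma|^T2^{-\Delta}.$$
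A suitable $\Delta=O(m+T\log N)$ ensures $|X_T-X_0|\le2^{-m-2}$. We return the explicit sum $X_T$, evaluated within $2^{-m-2}$.

*Bit complexity.* After multiplication by $d^{(T+1)(\Delta+1)}$, all features are integers with $O(NT\Delta)$ bits. By Cramer's rule, each round multiplies the common denominator of the weights by one determinant of such integers. The weights are at most $|\Sigma|^T$. Their bit lengths thus grow additively from round to round, and the total time is $(NLm)^{O(k)}$.

If $A$ also has breadth at most $k$, use $D(A\|B)=H(A,B)-H(A,A)$. For a relative error, first test equality of the distributions. If they differ, compute $4N^2$ additional bits and apply Lemma 3. □

### 4.5. Comparison with Previous Work

For two unambiguous automata, the exact algorithm of Cortes et al. [2008] remains preferable: it is faster and does not depend on $L$. Allauzen, Mohri and Rastogi [2008] showed that the same computation gives the entropy of a $k$-ambiguous automaton within an additive error $\ln k$. Theorem 11 gives any desired precision on a larger class, at a cost polynomial in $L$.

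Kiefer [2018] proved that approximating the total variation distance of hidden Markov models to a precision given in binary is #P-hard and in PSPACE. Relative approximations of that distance were obtained for mixtures with a fixed number of components by Feng, Fu, Yang and Zhang [2026] and by Fu [2026]. Bhattacharyya et al. [2026] removed the bound on the number of components and treated structured circuits.

Our randomized algorithm shares with the last of these the pattern of extending and thinning a list of prefixes. Their thinning step preserves sums of absolute values of linear forms. A term of the relative entropy behaves instead like the square of a linear form divided by another linear form. Lemmas 5 and 7 control this denominator and are the principal new ingredients.

Several other tools are borrowed. Sampling according to bounds on each item's share of a sum is the sensitivity method of Langberg and Schulman [2010]. Obtaining such bounds by repeatedly removing dominating subsets follows Varadarajan and Xiao [2012]. The moment-preserving reduction in Theorem 11 is a form of the recombination of Litterer and Lyons [2012].

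## 5. Relative Entropy of Arbitrary Probabilistic Automata

### 5.1. Hardness Results

All the reductions use one construction. Let $\varphi$ be a 3-CNF formula with $s$ non-tautological clauses and $v\le3s$ variables. Divide the clauses into $g\le s$ non-empty groups of at most $\lceil s/g\rceil$ clauses each. Let $Q_j$ be the uniform distribution on the assignments in $\{0,1\}^v$ that violate some clause of group $j$.

A deterministic acyclic automaton generates $Q_j$ by remembering its position and the values read so far for the variables of that group. It can be built in time $2^{3\lceil s/g\rceil}s^{O(1)}$. The mixture $Q=\frac1g\sum_jQ_j$ is $g$-ambiguous and satisfies
$$Q(x)=0\ \text{ if $x$ satisfies }\varphi,\qquad Q(x)\ge2^{-v}/g\ \text{ otherwise}. \tag{9}$$

By the randomized Exponential Time Hypothesis (ETH) we mean that, for some $c>0$, 3-SAT has no randomized algorithm with running time $O(2^{cs})$. This is equivalent to the formulation in terms of variables [Impagliazzo, Paturi and Zane, 2001].

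**Theorem 12.** *Consider pairs of acyclic probabilistic automata with the same transitions and the same support.*

*(a) For every fixed $0<\gamma<1$, approximating $D(A\|B)$ within a factor $2^{N^{1-\gamma}}$ is NP-hard. This holds even for mixtures of product distributions.*

*(b) Under the randomized ETH, there is no function $e(k)=o(k)$ such that, for every fixed $k$, the relative entropy of two such $k$-ambiguous automata can be approximated within a factor two in randomized time $O(N^{e(k)})$.*

**Proof.** Let $0<\eta\le1/2$. For $x\in\{0,1\}^v$ and $i\in\{0,1\}$, set
$$A(xi)=\frac{1-\eta}2Q(x)+\eta2^{-v}\,\frac{1+2i}4,\qquad B(xi)=\frac{1-\eta}2Q(x)+\eta2^{-v}\,\frac{3-2i}4 .$$
These automata are $(g+1)$-ambiguous and differ only in the weights of two transitions.

If $x$ satisfies $\varphi$, then $\kappa(x0)+\kappa(x1)=\eta2^{-v}(\ln3)/2$. Otherwise, (9) and Lemma 2 give
$$\kappa(xi)\le\frac{(\eta2^{-v}/2)^2}{2^{-v}/(4g)}=g\eta^22^{-v}.$$
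Thus $D(A\|B)\ge\eta2^{-v}/2$ if $\varphi$ is satisfiable, and $D(A\|B)\le2g\eta^2$ if it is not. The ratio of these bounds is $2^{-v}/(4g\eta)$.

For (a), take $g=s$, so that every $Q_j$ is a product distribution, and take $\eta=2^{-r}$. Then $N\le r\,s^{O(1)}$. If $r$ is a sufficiently large fixed power of $s$, the ratio exceeds $2^{2N^{1-\gamma}}$ for all large $s$. The approximation then decides satisfiability.

For (b), take $g=k-1$ and $\eta=2^{-v}/(32g)$, so that the ratio is eight. The assumed algorithm decides satisfiability in time $2^{O(s(e(k)+1)/k)}s^{O_k(1)}$. For large $k$, this contradicts the hypothesis. □

The next result shows that Theorem 9 cannot be made polynomial in $\log(1/\varepsilon)$ or in $\log L$, unless NP ⊆ BPP. Part (a) is analogous to the hardness result of Kiefer [2018].

**Theorem 13.** *The following hold for pairs with finite relative entropy.*

*(a) Computing $D(A\|B)$ within $2^{-m}$, with $m$ in unary, is #P-hard under Turing reductions. This holds for acyclic automata with $A$ deterministic, and also for acyclic automata with $B$ deterministic.*

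*(b) If $L$ is unrestricted, approximating $D(A\|B)$ within a factor $2^{N^{1-\gamma}}$ is NP-hard for every fixed $0<\gamma<1$, even when $A$ is deterministic.*

**Proof.** Take $g=s$, and let $I$ be the uniform distribution on $\{0,1\}^v$. It is generated by a deterministic automaton.

(a) Put $Q^u=(1-u)Q+uI$ and $r_u(x)=2^vQ^u(x)$. Then
$$D(I\|Q^u)=-\mathbb E_I\ln r_u,\qquad D(Q^u\|I)=\mathbb E_I\,r_u\ln r_u .$$
For a satisfying assignment, $r_u=u$. For any other assignment, $1/s\le r_0\le8$. In that case, for $0\le u\le1/2$,
$$\Big|\frac{d}{du}\ln r_u\Big|\le14s,\qquad\Big|\frac{d^2}{du^2}\,r_u\ln r_u\Big|\le98s .$$
Let $\sigma$ be the fraction of satisfying assignments, and let $\eta=2^{-v}/(1000s)$. The derivative bounds show that each of
$$D(I\|Q^\eta)-D(I\|Q^{2\eta}),\qquad\frac{D(Q^{2\eta}\|I)-2D(Q^\eta\|I)+D(Q^0\|I)}{2\eta}$$
is within $49s\eta<2^{-v}/20$ of $\sigma\ln2$. Computing the relative entropies in either expression to $O(s)$ bits therefore determines the integer $2^v\sigma$.

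(b) Add a symbol $a$, let $G_\theta(t)=\theta(1-\theta)^t$ for $t\ge0$, and set
$$A(xa^t)=I(x)G_\theta(t),\qquad B(xa^t)=\tfrac12Q(x)G_\theta(t)+\tfrac12I(x)G_{1/2}(t).$$
The automaton $A$ is deterministic, and the two supports coincide. If $\varphi$ is unsatisfiable, then $B\ge A/(2s)$, so $D(A\|B)\le\ln(2s)$. If $x$ satisfies $\varphi$, then
$$D(A\|B)\ge\sum_t\kappa(xa^t)\ge2^{-v}D(G_\theta\|G_{1/2})\ge2^{-v}\Big(\frac{\ln2}\theta-\ln\frac e\theta\Big).$$
The last step bounds the entropy of $G_\theta$ by $\ln(e/\theta)$. Take $\theta=2^{-r}$ and choose $r$ as in Theorem 12(a). □

### 5.2. Remarks

When only $A$ has bounded breadth, the finiteness assumption in Theorem 9 cannot be checked efficiently in general, since that is the PSPACE-hard problem of Cortes et al. [2008]. When $B$ has bounded breadth, Lemma 10 checks it.

Theorem 13(b) concerns the case where the first automaton has bounded breadth. We do not know whether the dependence on $L$ can be removed when the second one does.

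## 6. Other Divergences

Proposition 8 uses only the comparison of $F$ with $h$. It therefore applies to the squared Hellinger distance, the Jensen–Shannon divergence and the triangular discrimination. These are always finite.

**Corollary 14.** *Suppose that one of $A,B$ has breadth at most $k$, and let $L$ now bound the expected length from every state of both automata. Each of the three divergences above can be approximated with the guarantee and running time of Theorem 9. So can $D(A\|B)+D(B\|A)$, when it is finite.*

**Proof.** The last statement follows from two applications of Theorem 9. For the other divergences, put $\bar a=(a+b)/2$. Their terms are
$$(\sqrt a-\sqrt b)^2,\qquad\tfrac12\kappa(a,\bar a)+\tfrac12\kappa(b,\bar a),\qquad h(a,b).$$
The first lies between $h/2$ and $h$. By Lemma 2, the second lies between $h/12$ and $h/2$. Thus Proposition 8 applies with $\Gamma=6$.

Every term is at most $a+b$, so applying (2) to both automata bounds the contribution of long strings. By Lemma 3, each divergence is either zero or at least $2^{-4N^2}/6$. The rest of the proof of Theorem 9 is unchanged, with $m$ increased by three. □

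In the proof of Theorem 12, the ratio $A(x)/B(x)$ always lies in $[1/3,3]$. All these divergences are then within constant factors of one another, so that theorem applies to each of them.

## 7. Conclusion

For finite relative entropy and polynomially bounded expected lengths, the cost of a relative approximation is governed by the smaller of the breadths of the two automata. One automaton of bounded breadth suffices for a randomized approximation scheme, however ambiguous the other is. Two suffice for deterministic computation to any precision. With neither, even very coarse approximation is NP-hard.

The polynomials in our bounds have large degree, and we have not implemented the algorithms. Besides reducing these degrees, two questions remain: whether Theorem 9 can be derandomized, and whether the dependence on $L$ is necessary when the second automaton has bounded breadth.
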